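# Unattainability of Linearly Unstable Points under Erev-Roth Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Hopkins and Posch (*Games and Economic Behavior*, **53**, 110-125, 2005). The theorem concerns Erev-Roth learning in a finite game, with positive initial propensities and payoffs lying between two positive constants. Such learning has probability zero of converging to a rest point of the replicator dynamics that is not a Nash equilibrium, or to a Nash equilibrium that is linearly unstable under the adjusted replicator dynamics. With two players, the standard dynamics may replace the adjusted ones. The original proof invokes a general nonconvergence theorem for stochastic approximation. We instead derive every case from one elementary scalar inequality. At a point that is not an equilibrium, it is applied to a single propensity. At an unstable equilibrium, it is applied to a quadratic function of the difference between two independent runs of the process.

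*Journal of Economic Literature* classification numbers: C72, C73, D83

Keywords: Reinforcement learning, replicator dynamics, nonconvergence, coupling, supermartingales.

## 1 Introduction

One reason for economists to study learning is to find out which outcomes of a game can be discarded as long run predictions. For deterministic dynamics, a calculation of eigenvalues often settles the matter. For stochastic models, such as the reinforcement learning of Erev and Roth (1998), one must also show that the random process respects this calculation. Hopkins and Posch (2005, Theorem 1) did so for finite games with positive initial propensities and payoffs between two positive constants. They ruled out convergence to rest points that are not Nash equilibria, and to equilibria that are linearly unstable under the adjusted replicator dynamics, including those on the boundary of the state space.

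In this paper we prove their theorem in full by a more direct route. Suppose that learning were very likely to remain near an unstable equilibrium from some date on. Then two independent continuations of the same history would be very likely both to remain there. But chance separates them, and the instability magnifies the separation. A single exponential supermartingale turns this observation into a proof, and it also deals with rest points that are not equilibria. We need no invariant manifold, no splitting into stable and unstable subspaces, and no approximation of sample paths by a differential equation. The only limit theorems used are Fatou's lemma, the martingale strong law and Lévy's zero-one law.

The existing proof has two unrelated parts. For points that are not equilibria, Hopkins and Posch combine a Borel-Cantelli argument with a supermartingale adapted from Posch (1997); related results are in Laslier et al. (2001) and Beggs (2005). For unstable equilibria, they enlarge the state space and cite Brandière (1998), so the main difficulty is handled outside their paper. Theorems of that kind take considerable work. Pemantle (1990) and Brandière and Duflo (1996) rely on invariant manifold theory. Raimond and Tarrès (2023) point out inaccuracies in the latter paper and obtain a corrected statement, their Theorem 2.2.4, through a sequence of results in continuous time. The recent method of Qiu et al. (2026) requires an initial state with a density and smooth random update maps, neither of which is available here. The proof of Proposition 1 below, which takes about a page, replaces this body of theory for the present problem.

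Several of our ingredients come from other contexts. Jin et al. (2017, 2021) compare two coupled trajectories to show that gradient descent with added isotropic noise escapes saddle points. Our quadratic form solves the equation used by Lyapunov (1892) to prove instability from the linearisation. Applying such forms to the difference of two orbits is familiar in deterministic dynamics (Lewowicz, 1980; Zgliczyński, 2009). Our scalar inequality is a version of Lundberg's classical exponential bound on ruin probabilities. Dividing propensities by time is customary for urn models, and the link with the adjusted dynamics is due to Beggs (2005). The final step, from a uniform chance of escape to certain escape, is as in Pemantle (1990). What we believe to be new is the use of two independent runs and Lyapunov's form to reduce the whole problem to this scalar bound.

Section 2 sets out the model and explains the difficulty informally. Section 3 states and proves the theorem. Section 4 shows that the same proof excludes all the points in question simultaneously, even when there is a continuum of them.

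## 2 The Problem with Unstable Points

A finite game is played by $N\ge1$ players in periods $n=0,1,\dots$. Player $i$ has actions $j=1,\dots,m^i$, and $m=\sum_i m^i$. If the action profile in period $n$ is $s$, player $i$ receives a random payoff $U^i_n(s)$ with mean $u^i(s)$, where
$$0<M_0<U^i_n(s)<M_1$$
for constants $M_0,M_1$. The payoff arrays of different periods are independent of each other and of the players' randomisation. They need not be identically distributed.

Player $i$ has a propensity $q^i_{jn}$ for action $j$, starting from a given $q^i_{j0}>0$. Given the past, the players draw their actions independently, with probabilities
$$x_n=p(q_n),\qquad\text{where}\quad p^i_j(q)=\frac{q^i_j}{\sum_l q^i_l}.\tag{1}$$
Propensities are then updated by
$$q_{n+1}=q_n+\sigma_n,\tag{2}$$
where $\sigma^i_{jn}$ is player $i$'s realised payoff if she chose $j$, and zero otherwise. Thus $q_n$ is a Markov chain in $\mathbb R^m$, possibly inhomogeneous in time. We write $\mathcal F_n$ for the history before the choices of period $n$.

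The rest of this section is motivation only. Consider a coordination game in which one of the column player's actions has been duplicated:
$$\begin{array}{c|ccc} & U & D & D'\\ \hline U & 2,2 & 1,1 & 1,1\\ D & 1,1 & 2,2 & 2,2\end{array}\tag{3}$$
It displays two obstacles. The first arises at a pure profile such as $(U,D)$. Both players would gain by deviating, but the closer play comes to this profile, the more rarely they try. One cannot count on a fixed amount of noise to dislodge them.

The second arises at the mixed equilibria $x^1=(\frac12,\frac12)$, $x^2=(\frac12,t,\frac12-t)$, for $0\le t\le\frac12$. Each has an unstable, a stable and a neutral direction. The noise arriving after period $n$ has total size of order $n^{-1/2}$. In a general game, a path might approach an equilibrium along a neutral direction much more slowly than this. The error in linearising about the equilibrium can then swamp the noise, which is why the usual proofs measure distance from a curved invariant manifold.

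We measure distance from a second run of the process instead. Near the equilibrium, the error in linearising the difference of two runs is a small fraction of that difference, however slowly either run converges. Moreover, if the runs share their history up to period $n$, the difference starts at exactly zero.

## 3 The Main Result

Let $\Delta\subset\mathbb R^m$ be the set of mixed strategy profiles. Let $u^i_j(x)$ be the expected payoff to player $i$'s action $j$ when the others follow $x$. It is a polynomial that does not involve $x^i$. Put
$$g^i_j(x)=x^i_ju^i_j(x),\qquad v^i(x)=\sum_j g^i_j(x).$$
The standard replicator dynamics are
$$\dot x^i_j=f^i_j(x)=x^i_j\big(u^i_j(x)-v^i(x)\big),\tag{4}$$
and the adjusted, or Maynard Smith, dynamics are
$$\dot x^i_j=\frac{f^i_j(x)}{v^i(x)},\qquad\text{that is,}\qquad \dot x=p(g(x))-x.\tag{5}$$
The two systems have the same rest points in $\Delta$.

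**Definition 1** *A rest point of a differential equation is linearly unstable if the Jacobian there has an eigenvalue with positive real part.*

We take Jacobians in $\mathbb R^m$. Restricting them to the tangent space of $\Delta$ gives the same notion, because the identity
$$\sum_j f^i_j(x)=v^i(x)\Big(1-\sum_j x^i_j\Big)\tag{6}$$
shows that the $N$ additional eigenvalues are negative for both (4) and (5).

**Theorem 1** (Hopkins and Posch) *Let $\bar x\in\Delta$ be a rest point of (4), or equivalently of (5). Suppose that one of the following holds:*

*(a) $\bar x$ is not a Nash equilibrium;*

*(b) $\bar x$ is a Nash equilibrium and is linearly unstable under (5);*

*(c) $N=2$, and $\bar x$ is a Nash equilibrium and is linearly unstable under (4).*

*Then the process (1)-(2) of Section 2, started from any positive propensities, satisfies $\Pr(\lim_{n\to\infty}x_n=\bar x)=0$.*

We work with the propensities per period, $z_n=q_n/n$ for $n\ge1$. They are bounded, since $0<z^i_{jn}\le q^i_{j0}+M_1$, and $x_n=p(z_n)$. With $F=g\circ p$, the rules (1) and (2) give exactly
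$$z_{n+1}=z_n+\frac{\sigma_n-z_n}{n+1},\qquad E[\sigma_n\mid\mathcal F_n]=g(x_n)=F(z_n).\tag{7}$$
The map $F$ is smooth on the open subset of $\mathbb R^m$ where each player's coordinates have positive sum. All balls below are taken with closure in this set.

**Lemma 1** *Almost surely, if $x_n$ has a limit $\bar x$, then $z_n\to g(\bar x)$ and $\bar x$ is a rest point.*

**Proof:** The martingale strong law states that the averages of a uniformly bounded martingale difference sequence tend to zero almost surely (see Williams, 1991). Applied to $\sigma_k-g(x_k)$, it gives $z_n-\frac1n\sum_{k<n}g(x_k)\to0$. Hence $x_n\to\bar x$ implies $z_n\to g(\bar x)$, and then $\bar x=\lim p(z_n)=p(g(\bar x))$. ∎

Now fix a rest point $\bar x$ and put $\bar z=g(\bar x)$. Then $p(\bar z)=\bar x$ and $F(\bar z)=\bar z$, and $\bar z$ has the same support as $\bar x$. We can write
$$F^i_j(z)=z^i_j\,\rho^i_j(z),\qquad\text{where}\quad\rho^i_j(z)=\frac{u^i_j(p(z))}{\sum_l z^i_l}.\tag{8}$$
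Since $\rho^i_j(\bar z)=u^i_j(\bar x)/v^i(\bar x)$, the point $\bar x$ is a Nash equilibrium if and only if $\rho^i_j(\bar z)\le1$ for all $i,j$.

Let $H=DF(\bar z)-I$ be the Jacobian at $\bar z$ of the expected motion $F(z)-z$. The next lemma finds an unstable direction in which the noise does not vanish, even if $\bar x$ is on the boundary. For complex vectors, $w\cdot y=w^Ty$ involves no conjugation. For complex random variables, $\operatorname{Var}X=E|X-EX|^2$.

**Lemma 2** *Let $\bar x$ be a Nash equilibrium that is linearly unstable under (5). Then there are $w\in\mathbb C^m$, $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda>0$, a number $c>0$ and a neighbourhood of $\bar z$ such that $w^TH=\lambda w^T$ and*
$$\operatorname{Var}(w\cdot\sigma_n\mid\mathcal F_n)\ge c\quad\text{whenever } z_n \text{ is in that neighbourhood.}$$

**Proof:** The Jacobian of (5) at $\bar x$ is $Dp(\bar z)Dg(\bar x)-I$, while $H=Dg(\bar x)Dp(\bar z)-I$. Reversing a product of two square matrices does not change its eigenvalues. So $H$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Let $w$ be a left eigenvector for it.

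If $\bar x^i_j=0$, then by (8) row $(i,j)$ of $H$ is zero apart from the diagonal entry $\rho^i_j(\bar z)-1\le0$. If $w$ vanished on the support of $\bar x$, then $\lambda$ would be one of these entries, which is impossible. We may therefore scale $w$ so that one of its coordinates in the support equals 1.

The map $F$ is unchanged when one player's block $z^i$ is multiplied by a positive number. So the vector $y$ with $i$th block $\bar z^i$ and zeros elsewhere satisfies $Hy=-y$. As $\lambda\neq-1$, it follows that $w\cdot y=0$, that is,
$$w^i\cdot\bar z^i=0\quad\text{for every } i.$$
Each player therefore has an action $j$ in the support with $\operatorname{Re}w^i_j\ge0$, and for one player we can choose it with $w^i_j=1$. When this profile is played, $\operatorname{Re}(w\cdot\sigma_n)\ge M_0$.

For $z_n$ near $\bar z$, this profile has conditional probability at least some fixed $\delta>0$. Also, since $w\cdot F(\bar z)=w\cdot\bar z=0$, the conditional mean $w\cdot F(z_n)$ has modulus at most $M_0/2$ for $z_n$ near $\bar z$. We can thus take $c=\delta M_0^2/4$. ∎

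The next lemma is the scalar inequality on which every case rests.

**Lemma 3** *Let $n\ge1$ and $a,C>0$. Let $(Y_k)_{k\ge n}$ be a bounded real process adapted to a filtration $(\mathcal G_k)$, and let $\tau\ge n$ be a stopping time. Define $\xi_k$ by*
$$Y_{k+1}=Y_k+\frac{aY_k+\xi_k}{k+1}.\tag{9}$$
*Suppose that on the event $\{k<\tau\}$,*
$$|\xi_k|\le C\quad\text{and}\quad E[\xi_k^2\mid\mathcal G_k]\le C\,E[\xi_k\mid\mathcal G_k].\tag{10}$$
*Then $\Pr(\tau=\infty\mid\mathcal G_n)\le\exp(-nY_n/C)$.*

**Proof:** Put $t_n=n/C$ and $t_{k+1}=t_k/(1+\frac a{k+1})$, so that $t_k$ decreases to zero. By (9),
$$t_{k+1}Y_{k+1}=t_kY_k+\theta_k\xi_k,\qquad\text{where}\quad 0<\theta_k=\frac{t_{k+1}}{k+1}\le\frac1C.$$
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, condition (10) gives, on $\{k<\tau\}$,
$$E[e^{-\theta_k\xi_k}\mid\mathcal G_k]\le1-\theta_kE[\xi_k\mid\mathcal G_k]+\theta_k^2E[\xi_k^2\mid\mathcal G_k]\le1.$$
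So $\exp(-t_kY_k)$, stopped at $\tau$, is a positive supermartingale. It starts at $\exp(-nY_n/C)$. On $\{\tau=\infty\}$ it tends to 1, because $Y$ is bounded. The conditional Fatou lemma gives the result. ∎

We shall use this to verify the following property.

**Definition 2** *The rest point $\bar x$ has the escape property if there are an open ball $B$ centred at $\bar z=g(\bar x)$ and a constant $\beta<1$ such that, almost surely,*
$$\Pr(z_k\in B\text{ for all }k\ge n\mid\mathcal F_n)\le\beta\quad\text{for every }n\ge1.\tag{11}$$

**Proposition 1** *A Nash equilibrium that is linearly unstable under (5) has the escape property.*

**Proof:** Take $w,\lambda,c$ from Lemma 2. We first construct a quadratic form. The formula $LV(y)=\nabla V(y)\cdot Hy$ defines a linear map $L$ on the finite dimensional space of real quadratic forms on $\mathbb R^m$. Choose $a$ with $0<a<\min(1,2\operatorname{Re}\lambda)$ that is not an eigenvalue of $L$. Then some form $V_0$ satisfies $LV_0(y)-aV_0(y)=2|y|^2$. The form $W(y)=|w\cdot y|^2$ satisfies $LW=2(\operatorname{Re}\lambda)W\ge aW$. So for any $K\ge0$, the form $V=V_0+KW$ satisfies
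$$\nabla V(y)\cdot Hy\ge aV(y)+2|y|^2.\tag{12}$$
It does not matter that $V$ may take both signs.

Next, fix $n$ and condition on $\mathcal F_n$. Run two independent continuations of the learning process, $(z_k,\sigma_k)$ and $(z'_k,\sigma'_k)$, from $z'_n=z_n$. Let $\mathcal G_k$ be their joint history before period $k$, and write $E_k$ for expectation given $\mathcal G_k$. Put
$$d_k=z_k-z'_k,\qquad h_k=\sigma_k-\sigma'_k-d_k.$$
By (7),
$$d_n=0,\qquad d_{k+1}=d_k+\frac{h_k}{k+1},\qquad E_kh_k=F(z_k)-F(z'_k)-d_k.$$
Both $d_k$ and $h_k$ are bounded by a constant. Neither this constant nor any choice made below depends on $n$, $k$ or the history.

Let $B$ be an open ball centred at $\bar z$ within the neighbourhood of Lemma 2. Let $\tau$ be the first $k\ge n$ at which $z_k$ or $z'_k$ is outside $B$. Given $\mathcal G_k$, the increments $\sigma_k$ and $\sigma'_k$ are independent. So for $k<\tau$,
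$$E_kW(h_k)\ge\operatorname{Var}(w\cdot h_k\mid\mathcal G_k)\ge\operatorname{Var}(w\cdot\sigma_k\mid\mathcal G_k)\ge c.$$
As $V_0(h_k)$ is bounded, we can fix $K$ so large that
$$E_kV(h_k)\ge6\quad\text{for }k<\tau.\tag{13}$$
By the mean value inequality, for $k<\tau$,
$$|E_kh_k-Hd_k|\le|d_k|\,\sup_{z\in B}\|DF(z)-DF(\bar z)\|.$$
The gradient $\nabla V$ is now a fixed linear map. Hence we can shrink $B$, which preserves (13), until (12) yields
$$\nabla V(d_k)\cdot E_kh_k\ge aV(d_k)+|d_k|^2\quad\text{for }k<\tau.\tag{14}$$

Finally, we apply Lemma 3 to the bounded process
$$Y_k=V(d_k)+\frac1k.$$
Since $V$ is quadratic, (9) holds exactly with
$$\xi_k=\nabla V(d_k)\cdot h_k-aV(d_k)+\frac{V(h_k)}{k+1}-\frac{1+a}{k}.$$
For $k<\tau$, inequalities (13) and (14) give
$$E_k\xi_k\ge|d_k|^2+\frac6{k+1}-\frac2k\ge|d_k|^2+\frac1k.$$
On the other hand, since $d_k$ and $h_k$ are bounded, $|\xi_k|\le C_1(|d_k|+1/k)$ for a constant $C_1$. Thus $\xi_k$ is bounded and
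$$\xi_k^2\le2C_1^2\Big(|d_k|^2+\frac1k\Big).$$
So (10) holds for some constant $C$. As $nY_n=1$, Lemma 3 shows that both runs remain in $B$ for ever with probability at most $e^{-1/C}$. By independence, this probability is the square of the left side of (11). We may take $\beta=e^{-1/(2C)}$. ∎

Case (c) reduces to case (b) by a rescaling, as Hopkins and Posch observed. Here is a direct verification.

**Lemma 4** *If $N=2$, a Nash equilibrium that is linearly unstable under (4) is linearly unstable under (5).*

**Proof:** Write $J=Df(\bar x)$ in blocks $J^{11},J^{12},J^{21},J^{22}$ according to the players, and put $\bar v^i=v^i(\bar x)$. Let $Jy=\lambda y$ with $y\ne0$ and $\operatorname{Re}\lambda>0$.

If $\bar x^i_j=0$, then $\lambda y^i_j=(u^i_j(\bar x)-\bar v^i)y^i_j$. The factor on the right is nonpositive, so $y^i_j=0$. Differentiating (6) gives $\lambda\sum_jy^i_j=-\bar v^i\sum_jy^i_j$, so $\sum_jy^i_j=0$. Since $u^i_j(\bar x)=\bar v^i$ on the support of $\bar x$, these two facts imply
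$$(J^{ii}y^i)_j=y^i_j\big(u^i_j(\bar x)-\bar v^i\big)-\bar x^i_j\sum_ly^i_lu^i_l(\bar x)=0.$$
Therefore $J^{12}y^2=\lambda y^1$ and $J^{21}y^1=\lambda y^2$.

As $f(\bar x)=0$, the Jacobian of (5) is $J$ with player $i$'s rows divided by $\bar v^i$. It consequently has the eigenvector $(y^1/\sqrt{\bar v^1},\,y^2/\sqrt{\bar v^2})$, with eigenvalue $\lambda/\sqrt{\bar v^1\bar v^2}$. ∎

At a rest point that is not an equilibrium, one run of the process is enough. The noise in a rarely used action is small, but (10) asks only that it be controlled by the drift.

**Proposition 2** *A rest point that is not a Nash equilibrium has the escape property.*

**Proof:** Choose $i,j$ with $\rho^i_j(\bar z)>1$. Then choose constants $a,R>0$ and an open ball $B$ centred at $\bar z$ on which $1+2a\le\rho^i_j\le R$. Fix $n$, let $\tau$ be the first $k\ge n$ with $z_k\notin B$, and put $Y_k=z^i_{jk}$. By (7), equation (9) holds with the bounded variables
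$$\xi_k=\sigma^i_{jk}-(1+a)Y_k.$$
For $k<\tau$, (7) and (8) give
$$E[\xi_k\mid\mathcal F_k]\ge aY_k,\qquad E[\,|\xi_k|\mid\mathcal F_k]\le(R+1+a)Y_k.$$
Since $\xi_k^2$ is at most a constant times $|\xi_k|$, condition (10) holds with a constant $C$ that does not depend on $n$. Propensities never fall, so $nY_n=q^i_{jn}\ge q^i_{j0}>0$. Lemma 3 now gives (11) with $\beta=\exp(-q^i_{j0}/C)$. ∎

**Proof of Theorem 1:** By Propositions 1 and 2 and Lemma 4, $\bar x$ has the escape property in each of the three cases. For $r\ge1$, let $G_r$ be the event that $z_k\in B$ for all $k\ge r$. By (11), $\Pr(G_r\mid\mathcal F_n)\le\beta<1$ for all $n\ge r$.

Lévy's zero-one law states that $\Pr(G\mid\mathcal F_n)\to1_G$ almost surely for every event $G\in\sigma(\bigcup_n\mathcal F_n)$ (see Williams, 1991). Hence $\Pr(G_r)=0$ for every $r$, and so
$$\Pr(z_k\in B\text{ for all sufficiently large }k)=0.\tag{15}$$
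By Lemma 1, the event $\{x_n\to\bar x\}$ is contained in this one up to a null set. ∎

## 4 An Application

Theorem 1 treats one point at a time, which is not enough when a game has uncountably many rest points. In game (3), let $b_1$ and $b_2$ be the probabilities that the two players place on $U$. Under (4) they satisfy the closed system
$$\dot b_1=b_1(1-b_1)(2b_2-1),\qquad\dot b_2=b_2(1-b_2)(2b_1-1),$$
whose eigenvalues at $(\frac12,\frac12)$ are $\pm\frac12$. So every point on the segment of mixed equilibria is linearly unstable, and each is the limit of learning with probability zero. This alone leaves open that the limit has a continuous distribution on the segment.

However, (15) excludes a whole neighbourhood. A standard covering argument, used for example by Qiu et al. (2026, Theorem 2.14), therefore gives a stronger conclusion.

**Proposition 3** *In any finite game, under the assumptions of Section 2, the following holds with probability one. If $x_n$ converges, its limit is a Nash equilibrium that is not linearly unstable under (5), nor, when $N=2$, under (4).*

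**Proof:** Let $S$ be the set of rest points satisfying (a), (b) or (c). For each $\bar x\in S$ there is an open ball centred at $g(\bar x)$ for which (15) holds. Every open cover of a subset of $\mathbb R^m$ has a countable subcover, so countably many of these balls cover $g(S)$. Almost surely, $z_n$ does not eventually remain in any one of them, and so it has no limit in $g(S)$. By Lemma 1, almost surely any limit of $x_n$ is a rest point outside $S$. ∎

In game (3), then, learning almost surely does not converge to any point of the segment of mixed equilibria, including its two boundary points. Proposition 3 requires no genericity of the payoffs. Like Theorem 1, it does not assert that learning converges, and it says nothing about equilibria whose instability is not visible in the linearisation.
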